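# Exact tolerances for subgradient extragradient methods that test the stepsize at the relaxed iterate

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh, Thuong and Vinh proposed an inertial subgradient extragradient method whose stepsize rule tests the Lipschitz-type inequality at the relaxed iterate instead of the extragradient point. We determine which tolerances in this test guarantee convergence. For general equilibrium problems none does. For every choice of the parameters there is a strongly monotone problem in the plane on which the method has an attracting cycle, so its convergence theorem is false as stated. For mixed variational inequalities whose operator is monotone and Lipschitz on the whole space, and for the standard range of inertia, we find the exact largest tolerance that guarantees weak convergence for all choices of the other parameters. It is an explicit algebraic function of the inertia and of the relaxation parameter $\alpha$. For variational inequalities with such operators the exact bound is larger and equals $\alpha/2$. We also give a corrected test which agrees with the original one on operator equations. For a smaller range of inertia, it yields weak convergence on pseudomonotone equilibrium problems under the usual assumptions, for every tolerance below $1/2$.

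**Keywords** Equilibrium problem · Subgradient extragradient method · Adaptive stepsize · Relaxation · Inertial method · Variational inequality

**Mathematics Subject Classification (2010)** 47J25 · 65K15 · 90C33

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $f:\mathcal H\times\mathcal H\to\mathbb R$ vanishes on the diagonal. The equilibrium problem [4] is to

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\forall y\in C. \tag{1}$$

Its solution set is written $\mathrm{Sol}(f,C)$. We refer to the following conditions:

(C1) $f$ is pseudomonotone on $C$, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$;

(C2) each $f(\cdot,y)$ is weakly upper semicontinuous on $C$;

(C3) each $f(x,\cdot)$ is convex and continuous;

(C4) for some $c>0$ and all $x,y,z\in\mathcal H$,
$$f(x,z)-f(x,y)-f(y,z)\le c\,(\|x-y\|^2+\|y-z\|^2);$$

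(C5) problem (1) has a solution.

Two subclasses will be important, the monotone mixed variational inequalities and the monotone variational inequalities:

(M) $f(x,y)=\langle Fx,y-x\rangle+G(y)-G(x)$, where $F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz on $\mathcal H$, and $G:\mathcal H\to\mathbb R$ is convex and continuous;

(V) $f$ is as in (M) with $G=0$.

Condition (M) implies (C1), (C3) and (C4).

The extragradient method for (1) was analysed in [11] with a stepsize that depends on $c$. Yang and Liu [15] removed this dependence by testing (C4) along the iterates, and they used the half-space of Censor, Gibali and Reich [5] in the second subproblem. Shehu et al. [12] added inertia and relaxation. Building on the stepsize of [7], Anh, Thuong and Vinh [2, Algorithm 3.2] proposed the following method, whose stepsizes eventually increase.

---

**Algorithm 1.1** (Stepsize test at the relaxed iterate)

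**Step 0.** Fix $\alpha\in(0,1)$, $\theta\in[0,1)$, $0<\mu_1<\mu_0<1/2$, $\lambda_1>0$, a summable sequence $\{\epsilon_k\}\subset[0,\infty)$ and $x^0,x^1\in C$. Put $k=1$.

**Step 1.** Compute
$$w^k=x^k+\theta(x^k-x^{k-1}),\qquad y^k=\operatorname*{argmin}_{y\in C}\Big\{\lambda_kf(w^k,y)+\tfrac12\|y-w^k\|^2\Big\}.$$
Stop if $y^k=w^k$.

**Step 2.** Pick $\xi^k\in\partial_2f(w^k,y^k)$ with $n^k:=w^k-\lambda_k\xi^k-y^k\in N_C(y^k)$, and let $T_k=\{x:\langle n^k,x-y^k\rangle\le0\}$. Compute
$$z^k=\operatorname*{argmin}_{y\in T_k}\Big\{\lambda_kf(y^k,y)+\tfrac12\|y-w^k\|^2\Big\},\qquad x^{k+1}=(1-\alpha)w^k+\alpha z^k.$$

**Step 3.** With
$$\eta_k=f(w^k,x^{k+1})-f(w^k,y^k)-f(y^k,x^{k+1}),\qquad \delta_k=\|w^k-y^k\|^2+\|y^k-x^{k+1}\|^2,$$
set
$$\lambda_{k+1}=\begin{cases}\mu_1\delta_k/\eta_k,&\text{if }\lambda_k\eta_k>\mu_0\delta_k,\\(1+\epsilon_k)\lambda_k,&\text{otherwise.}\end{cases}\tag{2}$$
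Increase $k$ by one and go to Step 1.

---

We call $\mu_0$ the *tolerance* and the first case of (2) a *reset*. If the algorithm stops, then $w^k$ solves (1), so we consider only infinite runs.

In [12,15] the test is made at $z^k$. Recent adaptive rules such as [13] also use the points of an unrelaxed extragradient step. Algorithm 1.1 tests at $x^{k+1}$. Its weak convergence under (C1)–(C5) is asserted in [2, Theorem 3.2] for every $\mu_0<1/2$, but the proof starts from an estimate that needs the test at $z^k$.

The change of test point may be unintended. It still deserves study, because it can accept stepsizes of order $1/(L\sqrt\alpha)$ on problems where the usual test accepts only stepsizes below $1/L$ (Example 6.1). Long exploration steps combined with short updates are known to be useful [8].

Given $\alpha$ and $\theta$, call $\mu_0$ *safe* for a class of problems if Algorithm 1.1 converges weakly to a solution on every solvable problem of the class, for all choices of $\lambda_1,\mu_1,\{\epsilon_k\},x^0,x^1$.

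> **Question.** *Which tolerances are safe when the test is made at the relaxed iterate?*

For the exact bounds we assume the standard relation between inertia and relaxation,

$$\rho:=\frac{\theta(1+\theta)}{(1-\theta)^2}<\frac{1-\alpha}{\alpha}. \tag{3}$$

This is the case $\tau=1$ of [2, Theorem 3.2]; compare [3]. It always holds for $\theta=0$. Put

$$\omega=\frac{2(1-\alpha)}{\alpha}-\rho,\qquad \mu_*=\frac12\Big(\alpha+\omega-\sqrt{\omega^2+(1-\alpha)^2}\Big). \tag{4}$$

Our answer is given in the following table.

| Class of problems | Inertia | Safe tolerances | Theorems |
|---|---|---|---|
| (C1)–(C5), even with $f$ strongly monotone and $C=\mathbb R^2$ | any | none | 4.1 |
| linear variational inequalities, strongly monotone only on $C$ | any | none | 5.1 |
| (M) | (3) | exactly $\mu_0\le\mu_*$ | 3.1, 4.2 |
| (V) | (3) | exactly $\mu_0\le\alpha/2$ | 3.1, 5.1 |
| (V) with $C=\mathcal H$ | $\rho\le1-\alpha$ | all $\mu_0<1/2$ | 3.2 |

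Thus the tolerance must shrink with $\alpha$ in the classes (M) and (V). These distinctions are absent for the test at $z^k$, where under (3) the argument of [2] covers every $\mu_0<1/2$. To our knowledge, no valid convergence theorem for Algorithm 1.1 was previously available.

Section 2 collects auxiliary facts. Section 3 proves the convergence results and introduces a corrected test. Section 4 gives the counterexamples for general bifunctions and for (M), and Section 5 treats variational inequalities. Section 6 contains two explicit computations.

## 2 Preliminaries

The symbol $\partial_2f(x,y)$ denotes the subdifferential of $f(x,\cdot)$ at $y$, and $N_C$ is the normal cone to $C$. We regard $\mathbb C^n$ as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}\sum\bar x_jy_j$. A bifunction is *strongly monotone* if $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$ for some $\gamma>0$ and all $x,y$.

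Replacing $(f,\lambda_1)$ by $(f/t,t\lambda_1)$, $t>0$, does not change the iterates. In a counterexample we may therefore prescribe $\lambda_1$.

The first lemma is essentially [2, Lemma 3.2].

**Lemma 2.1** *Let $\{\lambda_k\}$ obey (2), and suppose that the values $\lambda_{k+1}$ produced by resets have a positive lower bound. Then there are finitely many resets, and $0<\inf\lambda_k\le\sup\lambda_k<\infty$.*

*Proof* Only resets decrease the stepsize, so $\inf\lambda_k>0$. Each reset multiplies it by less than $\mu_1/\mu_0<1$. All other steps together multiply it by at most $\prod(1+\epsilon_k)<\infty$. □

Under (C4) the lemma applies to Algorithm 1.1, since $\eta_k\le c\delta_k$.

**Lemma 2.2** (Opial [10]) *Let $S\subset\mathcal H$ be nonempty. If $\lim\|x^k-x\|$ exists for each $x\in S$ and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

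**Lemma 2.3** *Let $E\subset\mathbb R^n$ be finite, and let $F:E\to\mathbb R^n$ satisfy $\langle Fa-Fb,a-b\rangle>0$ for $a\ne b$. Then $F$ extends to a strongly monotone Lipschitz operator on $\mathbb R^n$.*

*Proof* For small $\gamma>0$ and then small $t>0$, the map $I-t(F-\gamma I)$ is nonexpansive on $E$. By Kirszbraun's theorem [9] it has a nonexpansive extension $U$ to $\mathbb R^n$. The operator $\gamma I+(I-U)/t$ is the required extension. □

**Lemma 2.4** *Assume (3). Put $R=\sqrt{\omega^2+(1-\alpha)^2}$ and $\beta=\omega/(R+1-\alpha)$. Then*
$$\frac{\alpha(1+\alpha)}4<\mu_*<\frac\alpha2,\qquad \beta>0,\qquad 0<1-\beta<2\alpha,$$
*and for all $u,p\in\mathcal H$,*
$$(2\alpha-1)\|u\|^2+\|p\|^2+\omega\|p-u\|^2=2\mu_*(\|u\|^2+\|p\|^2)+\frac\omega\beta\|p-\beta u\|^2. \tag{5}$$

*Proof* By (3), $\omega>(1-\alpha)/\alpha$. Hence
$$0<R-\omega\le\frac{(1-\alpha)^2}{2\omega}<\frac{\alpha(1-\alpha)}2,$$
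which gives the bounds on $\mu_*$. Since $\omega<R\le\omega+1-\alpha$, we have $0<1-\beta\le2(1-\alpha)/\omega<2\alpha$. Identity (5) follows by comparing coefficients, using $\omega/\beta=R+1-\alpha$ and $\omega\beta=R-1+\alpha$. □

## 3 The algorithms and their convergence

When one iteration is considered, we omit the index $k$ and write
$$u=w^k-y^k,\qquad q=z^k-y^k,\qquad p=x^{k+1}-y^k,\qquad g=w^k-z^k.$$
Thus $g=u-q$, $p=(1-\alpha)u+\alpha q=u-\alpha g$, $\delta=\|u\|^2+\|p\|^2$, and
$$\alpha\|q\|^2=\|p\|^2-(1-\alpha)\|u\|^2+\frac{1-\alpha}\alpha\|p-u\|^2. \tag{6}$$
We also put
$$e=\lambda\,[f(w,z)-f(w,y)-f(y,z)]-\|q\|^2 .$$

The next two lemmas concern only Steps 1 and 2. The first is an estimate of hybrid extragradient type [14]. The second uses the energy method of [1,3].

**Lemma 3.1** *Assume (C1) and (C3). Then $e\ge0$ and*
$$\langle g,x-y\rangle\le\lambda f(y,x)+e\quad\forall x\in C. \tag{7}$$
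*For each $x^*\in\mathrm{Sol}(f,C)$,*
$$\Delta:=\|x^{k+1}-x^*\|^2-\|w^k-x^*\|^2\le\|p\|^2-\|u\|^2+2\alpha e. \tag{8}$$
*Under (V), the terms containing $e$ can be omitted from (7) and (8).*

*Proof* Since $z\in T_k$,
$$\langle u,q\rangle\le\lambda\langle\xi,q\rangle\le\lambda[f(w,z)-f(w,y)].$$
Optimality of $z$ gives $\langle g,x-z\rangle\le\lambda[f(y,x)-f(y,z)]$ for $x\in T_k$, and $T_k\supset C$. Adding these inequalities and using $\langle g,q\rangle=\langle u,q\rangle-\|q\|^2$ gives (7). The choice $x=y$ shows that $e\ge0$.

Under (V), $z=P_{T_k}(w-\lambda Fy)$. Hence $g=\lambda Fy+\kappa n$ with $\kappa\ge0$ and $n\in N_C(y)$, so (7) holds without $e$.

Finally, $x^{k+1}=w-\alpha g$ gives $\Delta=\|p\|^2-\|u\|^2+2\alpha\langle g,x^*-y\rangle$, and $f(y,x^*)\le0$ by (C1). □

**Lemma 3.2** *Assume either (C1)–(C5), or (M) and (C5). Suppose that $0<\inf\lambda_k\le\sup\lambda_k<\infty$ and that, for some $\nu>0$, all large $k$ and all $x^*\in\mathrm{Sol}(f,C)$,*
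$$\Delta+\rho\|p-u\|^2\le-\nu\delta. \tag{9}$$
*Then $\{x^k\}$ converges weakly to a solution of (1).*

*Proof* Put $\phi_k=\|x^k-x^*\|^2$ and $D_k=\|x^k-x^{k-1}\|^2$. We have
$$\|w^k-x^*\|^2=\phi_k+\theta(\phi_k-\phi_{k-1})+\theta(1+\theta)D_k,$$
$$\|p-u\|^2=\|x^{k+1}-w^k\|^2\ge(1-\theta)(D_{k+1}-\theta D_k).$$
By (9), the sequence $E_k=\phi_k-\theta\phi_{k-1}+\rho(1-\theta)D_k$ satisfies $E_{k+1}\le E_k-\nu\delta_k$ for all $k$ from some $k_0$ on.

Thus $\phi_k\le\theta\phi_{k-1}+E_{k_0}$, so $\{\phi_k\}$ is bounded and $\{E_k\}$ is bounded below. Consequently $E_k$ converges and $\delta_k\to0$. From
$$x^{k+1}-x^k=\theta(x^k-x^{k-1})+p-u$$
we obtain $D_k\to0$. Therefore $\phi_k-\theta\phi_{k-1}$ converges, and so does $\phi_k$.

The vectors $u,p,q,g$ and $y^k-x^k$ tend to zero, and $e\to0$ by (C4). Hence (7) yields $\liminf f(y^k,x)\ge0$ for every $x\in C$. A weak cluster point $\bar x$ of $\{x^k\}$ is also one of $\{y^k\}$, so it lies in $C$. Under (C2) it follows that $\bar x$ solves (1).

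Under (M) we have $f(x,y^k)\le-f(y^k,x)$, so $f(x,\bar x)\le0$ for all $x\in C$. Take $x=\bar x+t(x'-\bar x)$ with $x'\in C$, use convexity of $G$, divide by $t$ and let $t\downarrow0$. This gives $f(\bar x,x')\ge0$. Lemma 2.2 completes the proof. □

**Theorem 3.1** *Assume (3) and (C5). Algorithm 1.1 converges weakly to a solution of (1) in each of the following cases:*

(i) *$f$ satisfies (M) and $\mu_0\le\mu_*$;*

(ii) *$f$ satisfies (V) and $\mu_0\le\alpha/2$.*

*Proof* Put $\mu=\mu_*$ in case (i) and $\mu=\alpha/2$ in case (ii). Let $v=\lambda(Fw-Fy)$. Then $\lambda\eta=\langle v,p\rangle$ and $e+\|q\|^2=\langle v,q\rangle$. By monotonicity and Lemma 2.1, for all large $k$,
$$m:=\langle v,u\rangle\ge0,\qquad \sigma:=\mu\delta-\langle v,p\rangle\ge0.$$
Since $\alpha q=p-(1-\alpha)u$,
$$\alpha e=\mu\delta-\alpha\|q\|^2-\sigma-(1-\alpha)m. \tag{10}$$

In case (i), insert (10) into (8) and use (6) and (5). This gives
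$$\Delta+\rho\|p-u\|^2\le-\frac\omega\beta\|p-\beta u\|^2-2\sigma-2(1-\alpha)m .$$

In case (ii), the relations (6), (10) and $e\ge0$ give
$$\Big(1-\frac\alpha2\Big)(\|p\|^2-\|u\|^2)\le-\frac{1-\alpha}\alpha\|p-u\|^2-\sigma-(1-\alpha)m .$$
The right-hand side is nonpositive, and $\Delta\le\|p\|^2-\|u\|^2$ by Lemma 3.1. Thus
$$\Delta+\rho\|p-u\|^2\le-\Big(\frac{1-\alpha}\alpha-\rho\Big)\|p-u\|^2-\sigma-(1-\alpha)m .$$

In both cases there are constants $\gamma>0$ and $b\in(0,1]$ such that
$$\Delta+\rho\|p-u\|^2\le-\gamma\,(\|p-bu\|^2+\sigma+m). \tag{11}$$
On the other hand, $\|v\|\le\lambda L\|u\|$ implies
$$\mu\delta=\sigma+bm+\langle v,p-bu\rangle\le\sigma+m+\frac\mu2\delta+\frac{\lambda^2L^2}{2\mu}\|p-bu\|^2 .$$
Since $\{\lambda_k\}$ is bounded, the bracket in (11) is at least a fixed positive multiple of $\delta$. This proves (9), and Lemma 3.2 applies. □

For general bifunctions the test has to be changed. The following version leaves it unchanged on operator equations.

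---

**Algorithm 3.1** (Corrected test)

Proceed as in Algorithm 1.1 with the same $\delta_k$, but replace $\eta_k$ in (2) by
$$\tilde\eta_k=f(w^k,z^k)-f(w^k,y^k)-f(y^k,z^k)+\frac1{\lambda_k}\langle z^k-y^k,\,x^{k+1}-z^k\rangle .$$

---

**Theorem 3.2** *Assume either (C1)–(C5), or (M) and (C5). If $\rho\le1-\alpha$, then Algorithm 3.1 converges weakly to a solution of (1) for every $\mu_0<1/2$. If $C=\mathcal H$ and $f(x,y)=\langle Fx,y-x\rangle$, then Algorithms 1.1 and 3.1 coincide.*

*Proof* We first check the hypothesis of Lemma 2.1. Put $t=3\lambda c/\alpha^2$. Since $\|u\|^2+\|q\|^2\le3\delta/\alpha^2$, condition (C4) gives $e+\|q\|^2\le t\delta$. As $e\ge0$,
$$\lambda\tilde\eta=e+\langle q,p\rangle\le(t+\sqrt t)\,\delta .$$
A reset therefore requires $\sqrt t>\mu_0/2$. In that case $t+\sqrt t\le t(1+2/\mu_0)$, and
$$\lambda_{k+1}\ge\frac{\mu_1\alpha^2}{3c\,(1+2/\mu_0)} .$$

By Lemma 2.1, $e\le\mu_0\delta-\langle q,p\rangle$ for all large $k$. Moreover,
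$$2\alpha\langle q,p\rangle=2\|p\|^2-(1-\alpha)(\delta-\|p-u\|^2).$$
Substitution into (8) yields
$$\Delta\le-(1-\alpha)\|p-u\|^2-\alpha(1-2\mu_0)\delta,$$
which implies (9). Lemma 3.2 gives the convergence.

In the unconstrained operator case, $q=\lambda(Fw-Fy)$ and $e=0$. Hence $\lambda\tilde\eta=\langle q,p\rangle=\lambda\eta$. □

## 4 Non-convergence results

The constructions in this section prescribe a cycle and then fit a problem to it. Cycles built from roots of unity were used in this way for the heavy-ball method in [6].

**Theorem 4.1** *For every choice of $\alpha,\theta,\mu_0,\mu_1,\lambda_1,\{\epsilon_k\}$ in Step 0, there is a strongly monotone bifunction on $C=\mathbb R^2$ satisfying (C1)–(C5) with the following property. For all $(x^0,x^1)$ in a nonempty open set, Algorithm 1.1 makes no reset and $\{x^k\}$ approaches a cycle of four distinct points.*

*Proof* *Step 1: the cycle.* Identify $\mathbb R^2$ with $\mathbb C$ and put $x_k=i^k/(1+\theta+i\theta)$. Then $x_k+\theta(x_k-x_{k-1})=i^k$, and
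$$x_1=\frac{\theta+i(1+\theta)}{(1+\theta)^2+\theta^2},\qquad \operatorname{Re}x_1\le\tfrac14,\qquad \operatorname{Im}x_1>0 .$$
Define $z$ by $x_1=1-\alpha+\alpha z$. Since $\alpha<1$, the vectors $x_1$ and $z$ are linearly independent over $\mathbb R$. So we can choose $y$ with
$$0<|y|<\tfrac13,\qquad \langle y,z\rangle<0,\qquad \langle y,x_1-y\rangle>0 .$$

Let $E$ consist of the eight points $i^k$ and $i^ky$. Put $\tau(i^k)=i^ky$ and $\tau(i^ky)=i^kz$. Then
$$\langle a,\tau(a)-a\rangle<-\tfrac23|a|^2\qquad\forall a\in E. \tag{12}$$

*Step 2: the bifunction.* For small $\nu,r>0$ and $a\in E$, set
$$h_a(\xi)=\max\big\{0,\ -\tfrac23|a|^2+\nu|\xi-\tau(a)|-\langle a,\xi-a\rangle\big\}.$$
This function is convex and Lipschitz. If $|x-a|\le r$, the second entry of the maximum is at most
$$(|a|+\nu)|\xi-x|-\tfrac23|a|^2+\nu|a-\tau(a)|+r(|a|+\nu).$$
Now $(|a|+\nu)|\xi-x|\le\frac25|\xi-x|^2+\frac58(|a|+\nu)^2$ and $\frac58<\frac23$. For small $\nu$ and $r$ we conclude that
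$$0\le h_a(\xi)\le\tfrac25|\xi-x|^2\qquad(\xi\in\mathbb C,\ |x-a|\le r). \tag{13}$$

We also require that $\nu|x_1-y|<\langle y,x_1-y\rangle$ and that the discs $|x-a|\le r$ be disjoint. Choose Lipschitz functions $\chi_a:\mathbb C\to[0,1]$, supported in these discs and equal to $1$ near $a$. Define
$$f(x,\xi)=\langle x,\xi-x\rangle+\sum_{a\in E}\chi_a(x)h_a(\xi).$$

This bifunction is continuous, and convex in $\xi$. By (13) it vanishes on the diagonal and satisfies $f(x,\xi)+f(\xi,x)\le-\frac15|x-\xi|^2$. The origin is a solution. Since $\chi_ah_a\equiv0$,
$$f(x,\zeta)-f(x,\xi)-f(\xi,\zeta)=\langle x-\xi,\zeta-\xi\rangle+\sum_a\big(\chi_a(x)-\chi_a(\xi)\big)\big(h_a(\zeta)-h_a(\xi)\big),$$
which proves (C4).

*Step 3: the iteration.* For $a\in E$ we have
$$f(a,\xi)=\max\big\{\langle a,\xi-a\rangle,\ -\tfrac23|a|^2+\nu|\xi-\tau(a)|\big\}.$$
By (12), $\partial_2f(a,\tau(a))$ is the closed disc of radius $\nu$ about $0$. Run the algorithm on $\Gamma f$, where $\Gamma\lambda_1\nu>\max\{|1-y|,|1-z|\}$. Here $T_k=\mathbb C$. If $w^k=i^k$ and $\lambda_k\ge\lambda_1$, the optimality conditions give $y^k=i^ky$ and $z^k=i^kz$. Hence $x^{k+1}=x_{k+1}$.

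Since $\operatorname{Re}x_1\le\frac14$, we have $f(1,x_1)-f(1,y)=\nu|x_1-y|$. Therefore
$$\eta_k/\Gamma\le\nu|x_1-y|-\langle y,x_1-y\rangle<0,$$
and no reset occurs.

For $w$ near $a$, the functions $f(w,\cdot)$ and $f(a,\cdot)$ differ by an affine function with slope $w-a$. So whenever $w^k$ is close enough to $i^k$, we obtain the same $y^k$ and $z^k$ and still $\eta_k<0$, uniformly in $\lambda_k\ge\lambda_1$. The errors $d_k=x^k-x_k$ then satisfy
$$d_{k+1}=(1-\alpha)\big((1+\theta)d_k-\theta d_{k-1}\big).$$
The characteristic polynomial is positive at $\pm1$ and has constant term in $[0,1)$. Both roots therefore lie in the open unit disc. Small initial errors remain small and tend to zero. □

**Remark 4.1** This example satisfies all the assumptions of [2, Theorem 3.2], so that theorem fails for every admissible choice of its parameters. It does not affect Algorithms 3.1 and 4.1 of [2], which test at the extragradient point.

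We next show that $\mu_*$ cannot be increased.

**Theorem 4.2** *Assume (3) and $\mu_0>\mu_*$, and let $\lambda_1>0$. There are $\bar\epsilon>0$, a solvable problem of class (M) on some $C=\mathbb R^n$ with $F$ strongly monotone, and starting points with the following property. Whenever $\sum\epsilon_k\le\bar\epsilon$, Algorithm 1.1 makes no reset and generates a nonconstant periodic sequence.*

*Proof* Take $\lambda_1=1$. Put
$$\kappa=\frac\alpha{1-\beta},\qquad e_0=\kappa-\frac\alpha2(1+\rho).$$
Then $e_0>0$, because $\kappa>\frac12$ by Lemma 2.4 and $\alpha(1+\rho)<1$ by (3).

Apply (5) and (6) to the scalars $u=\kappa$, $q=\kappa-1$ and $p=\kappa-\alpha=\beta u$. Since $2\alpha e_0=u^2-p^2-\rho(p-u)^2$, we get
$$\alpha\big[(\kappa-1)^2+e_0\big]=\mu_*\big[\kappa^2+(\kappa-\alpha)^2\big].$$
We can thus fix $\nu>0$ such that $\bar e=e_0+\nu$ satisfies
$$\alpha\big[(\kappa-1)^2+\bar e\big]+2\nu<\mu_0\big[\kappa^2+(\kappa-\alpha)^2\big]. \tag{14}$$

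*Step 1: a slowly turning cycle.* Let $M\ge2$ be an integer and $N=M^2$. Indices are taken modulo $N$. To each $N$-th root of unity $\zeta$ assign the Fejér weight
$$\gamma_\zeta=\frac1{NM}\,|1+\zeta+\dots+\zeta^{M-1}|^2 .$$
Then $\sum_\zeta\gamma_\zeta\zeta^l=\max\{0,1-|l|/M\}$ for $|l|\le N/2$, and $\gamma_1=1/M$. In particular,
$$\sum_\zeta\gamma_\zeta=1,\qquad\sum_\zeta\gamma_\zeta|\zeta^j-\zeta^k|^2\le2,\qquad\sum_\zeta\gamma_\zeta|\zeta-1|^2=\frac2M. \tag{15}$$

In $\mathbb C^{N-1}$, with coordinates indexed by $\zeta\ne1$, define
$$\bar g_k=\big(\sqrt{\gamma_\zeta}\,\zeta^k\big)_\zeta,\qquad \bar x_k=\Big(\frac{-\alpha\sqrt{\gamma_\zeta}\,\zeta^{k+1}}{(\zeta-1)(\zeta-\theta)}\Big)_\zeta,$$
$$\bar w_k=\bar x_k+\theta(\bar x_k-\bar x_{k-1}),\qquad\bar y_k=\bar w_k-\kappa\bar g_k .$$
Then $\bar x_{k+1}=\bar w_k-\alpha\bar g_k$ and $\|\bar g_k\|^2=1-1/M$.

The $\zeta$-coordinate of $\bar w_k$ is that of $\bar g_k$ multiplied by $\alpha-\alpha\zeta^2/((\zeta-1)(\zeta-\theta))$. By partial fractions and $\operatorname{Re}\frac\zeta{\zeta-1}=\frac12$, the real part of this factor is
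$$\Psi(\zeta)=\alpha\Big[1-\frac1{2(1-\theta)}+\frac\theta{1-\theta}\operatorname{Re}\frac\zeta{\zeta-\theta}\Big].$$
This formula defines a Lipschitz function on the whole unit circle, with $\Psi(1)=\frac\alpha2(1+\rho)$. By (15), uniformly in $j$ and $k$,
$$\langle\bar g_j-\bar g_k,\bar y_j-\bar y_k\rangle=\sum_\zeta\gamma_\zeta|\zeta^j-\zeta^k|^2(\Psi(\zeta)-\kappa)\ge-2e_0-O(M^{-1/2}). \tag{16}$$

*Step 2: small labels.* Let $\mathcal H=\mathbb C^{N-1}\times\mathbb R^N\times\mathbb R^N$, and let $\mathbf e_k$ be the unit vectors of $\mathbb R^N$. For $t>0$ put
$$x_k=(\bar x_k,t\mathbf e_k,0),\qquad y_k=(\bar y_k,0,t\mathbf e_k).$$
Define $w_k$ and $z_k$ by $w_k=x_k+\theta(x_k-x_{k-1})$ and $x_{k+1}=(1-\alpha)w_k+\alpha z_k$. Define $u_k,q_k,p_k,g_k$ as in Section 3.

As $t\to0$, these four vectors tend to $\kappa$, $\kappa-1$, $\kappa-\alpha$ and $1$ times $(\bar g_k,0,0)$, respectively. By (14) and (16), we can fix $M$ large and then $t$ small so that, for all $j$ and $k$,
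$$\alpha(\|q_k\|^2+\bar e)+2\nu<\mu_0(\|u_k\|^2+\|p_k\|^2),\qquad\langle g_j-g_k,y_j-y_k\rangle>-2\bar e. \tag{17}$$

Introduce the vectors
$$\chi_j=\frac1t\Big(0,\ (1-\alpha)\sum_l\mathbf e_l+\frac\alpha{1+\theta}\mathbf e_j,\ 0\Big),\qquad\psi_j=\frac1t(0,0,\mathbf e_j).$$
Each $\psi_j$ is orthogonal to all $x_k,w_k,z_k$ and to $y_k$ for $k\ne j$, while $\langle\psi_j,y_j\rangle=1$. Each $\chi_j$ is orthogonal to all $y_k$. Direct computation gives
$$\langle\chi_j,w_j\rangle=1,\qquad\langle\chi_j,x_{j+1}\rangle=1-\alpha,\qquad\langle\chi_j,z_j\rangle=0,$$
$$\langle\chi_j,w_k\rangle\le1-\alpha\le\langle\chi_j,z_k\rangle\qquad(k\ne j).$$

*Step 3: the operator.* Let $b_j=\langle q_j,u_j\rangle+\bar e+\nu$. For a large number $B>\max_j|b_j|$, prescribe
$$Fw_j=u_j+B\chi_j-\nu\psi_j,\qquad Fy_j=g_j+(B+b_j)\chi_j+\bar e\,\psi_j+\nu\sum_l\psi_l .$$
Then, for $j\ne k$,
$$\begin{aligned}
\langle Fw_j-Fy_j,w_j-y_j\rangle&=\nu,\\
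\langle Fy_j-Fy_k,y_j-y_k\rangle&=\langle g_j-g_k,y_j-y_k\rangle+2\bar e>0,\\
\langle Fw_j-Fy_k,w_j-y_k\rangle&\ge\alpha B-O(1),\\
\langle Fw_j-Fw_k,w_j-w_k\rangle&\ge2\alpha B-O(1),
\end{aligned}$$
where $O(1)$ does not depend on $B$. Fix $B$ so that all these numbers are positive. The points $w_j,y_j$ are then distinct, and Lemma 2.3 extends $F$ to a strongly monotone Lipschitz operator on $\mathcal H$. Furthermore,
$$\langle Fw_j-Fy_j,p_j\rangle=\langle q_j,p_j\rangle-(1-\alpha)b_j+\bar e+2\nu=\alpha(\|q_j\|^2+\bar e)+(1+\alpha)\nu. \tag{18}$$

*Step 4: the convex term.* Let $V$ be the set of all $y_k$ and $z_k$, and let $D$ be its convex hull. By Step 2, the function $\langle Fw_j-u_j,\cdot\rangle$ has its unique minimum over $V$ at $y_j$. Likewise $\langle Fy_j-g_j,\cdot\rangle$ has its unique minimum over $V$ at $z_j$.

These are finitely many strict inequalities. Together with (17) and (18), they show that there is $\Lambda>1$ such that, for all $\lambda\in[1,\Lambda]$ and all $j$,
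$$\frac{u_j}\lambda-Fw_j\in N_D(y_j),\qquad\frac{g_j}\lambda-Fy_j\in N_D(z_j), \tag{19}$$
$$\lambda\langle Fw_j-Fy_j,p_j\rangle<\mu_0(\|u_j\|^2+\|p_j\|^2). \tag{20}$$

Let $\Gamma>0$ bound the norms of the vectors in (19). Put $G=\Gamma\operatorname{dist}(\cdot,D)$ and $C=\mathcal H$. The problem is solvable, because $F+\partial G$ is maximal monotone and strongly monotone.

For $x\in D$, the set $\partial G(x)$ consists of the vectors in $N_D(x)$ of norm at most $\Gamma$. Thus (19) says that the two subproblems at $w_j$ return $y_j$ and $z_j$, and (20) excludes a reset. Take $x^0=x_0$, $x^1=x_1$ and $\bar\epsilon=\ln\Lambda$. Induction gives $x^k=x_k$ for all $k$. □

## 5 The variational inequality problem

For $f(x,y)=\langle Fx,y-x\rangle$, the two subproblems become
$$y^k=P_C(w^k-\lambda_kFw^k),\qquad z^k=P_{T_k}(w^k-\lambda_kFy^k).$$
We show that the bound $\alpha/2$ is exact already for linear operators, and that monotonicity outside $C$ cannot be dropped.

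**Theorem 5.1** *Let $\alpha,\theta,\mu_0,\lambda_1,\{\epsilon_k\}$ be as in Step 0. For every sufficiently small $\mu_1>0$ there are a two-dimensional subspace $C\subset\mathbb R^4$, a linear operator $F$ that is strongly monotone on $C$, and $x^0,x^1\in C$ for which Algorithm 1.1 gives $\|x^k\|\to\infty$. If $\mu_0>\alpha/2$, then $F$ can be chosen monotone on $\mathbb R^4$. If starting points outside $C$ are allowed, $\mu_1$ need not be small.*

*Proof* Let $\mathcal H=\mathbb C^2$ and $C=\mathbb C\times\{0\}$. Put $s=0$ if $\mu_0>\alpha/2$, and $s=2\alpha/(1-\alpha)$ otherwise. Define
$$F(x_1,x_2)=\big(Px_1+Qx_2,\ -Qx_1+(i/\varepsilon-s)x_2\big),$$
where
$$P=rP_0,\qquad P_0=\tfrac12-i\sqrt{\tfrac1\alpha-\tfrac14},\qquad r=\frac{4\mu_1}{3-\alpha},\qquad Q=\sqrt{K\varepsilon}.$$
We shall first fix $K>0$, then take $r$ small, and finally take $\varepsilon>0$ small. The monotonicity assertions follow from $\langle Fx,x\rangle=\frac r2|x_1|^2-s|x_2|^2$, and $0$ is the solution. We may assume $\lambda_1=1/r$.

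*Step 1: the first iteration.* Choose $x^0,x^1\in C$ so that $w^1=(1,0)$, taking $x^1=0$ if $\theta>0$. Since $\alpha P_0(1-P_0)=1$, we find
$$y^1=(1-P_0,0),\qquad T_1=\{\operatorname{Re}x_2\le0\},\qquad x^2=(0,\,-i\alpha\lambda_1Q\operatorname{Im}P_0).$$
As $\varepsilon\to0$, we have $\lambda_1\eta_1\to-\operatorname{Re}P_0^3=(3-\alpha)/(2\alpha)$ and $\delta_1\to2/\alpha$. Their ratio tends to $(3-\alpha)/4>1/2$. So a reset occurs, and $\lambda_2\to1$.

The iteration commutes with multiplication by nonzero complex numbers. We may therefore write $x^k=(Qa_k,b_k)$ with $(a_2,b_2)=(0,1)$. We set $(a_1,b_1)=(0,0)$; for $\theta=0$ this pair plays no role. A hat denotes extrapolation, as in $\hat a_k=a_k+\theta(a_k-a_{k-1})$.

*Step 2: a later iteration.* Let $w=(Q\hat a,\hat b)$ with $\hat b\ne0$. The $O$-terms below refer to $\varepsilon\to0$ and are uniform while $\hat a/\hat b$, $\lambda$ and $1/\lambda$ remain bounded. We have $y=(Qt,0)$ and $n^k=(0,n)$, where
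$$t=(1-\lambda P)\hat a-\lambda\hat b,\qquad n=(1+\lambda s-i\lambda/\varepsilon)\hat b+\lambda K\varepsilon\hat a .$$
For bounded $\gamma\in\mathbb C$,
$$\langle n,(1+\varepsilon\gamma)\hat b\rangle=\big(1+\lambda s-\lambda\operatorname{Im}\gamma+O(\varepsilon)\big)|\hat b|^2. \tag{21}$$

The second coordinate of $w-\lambda Fy$ is $\hat b+\lambda K\varepsilon t$. Suppose that
$$\lambda\ge\tfrac12,\qquad\lambda^2K\,|t/\hat b|\le\tfrac12. \tag{22}$$
By (21), $w-\lambda Fy$ lies outside $T_k$. Its projection subtracts $\kappa n^k$, where $\kappa$ lies between two positive multiples of $\varepsilon^2$. Hence
$$a_{k+1}=\hat a-\alpha\lambda Pt,\qquad b_{k+1}=\hat b+\alpha(\lambda K\varepsilon t-\kappa n)=(1+O(\varepsilon))\hat b. \tag{23}$$

Each of $\|u\|^2,\|q\|^2,\|p\|^2$ equals $(1+O(\varepsilon))|\hat b|^2$. The vector $v=\lambda Fu$ satisfies $v=q+(\kappa-1)n^k$, and $\langle n^k,q\rangle=0$. Therefore
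$$\langle v,q\rangle=\|q\|^2,\qquad\langle v,u\rangle=(-\lambda s+O(\varepsilon))|\hat b|^2 .$$
It follows that
$$\frac{\lambda\eta}\delta=\frac{\alpha-(1-\alpha)\lambda s}2+O(\varepsilon)<\mu_0$$
for small $\varepsilon$. Thus (22) excludes a reset.

*Step 3: the limiting recursion.* Put $\ell_k=\prod_{2\le j<k}(1+\epsilon_j)$ and $\Lambda=\lim\ell_k$. In this step we study (23) with $\varepsilon=0$ and $\lambda=\ell_k$. Then $b_{k+1}=\hat b_k$, so $1\le\hat b_k\uparrow1/(1-\theta)$.

We first bound $t_k$ independently of small $r$. Set
$$d_k=a_k-a_{k-1},\qquad\sigma_k=a_k+\frac{\theta}{1-\theta}d_k,\qquad h_k=\frac{\alpha\ell_k}{1-\theta}.$$
Then $\hat a_k=\sigma_k-\frac{\theta^2}{1-\theta}d_k$, and
$$d_{k+1}=\theta d_k-\alpha\ell_kPt_k,\qquad\sigma_{k+1}=(1-h_kP)\sigma_k-h_kP(t_k-\sigma_k).$$

Let $C_0=1+(\Lambda+1)/(1-\theta)$ and $M=4C_0/\sqrt\alpha$. Suppose that $|d_k|\le1$ and $|\sigma_k|\le M$, as is true for $k=2$. For small $r$, independently of $k$, we then have
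$$|t_k-\sigma_k|\le C_0,\qquad|d_{k+1}|\le1,\qquad|1-h_kP|\le1-h_kr/4 .$$
Since $|P|=r/\sqrt\alpha$, it follows that $|\sigma_{k+1}|\le M$. By induction, $|t_k|\le2M$ for all $k\ge2$. Fix $K=1/(8\Lambda^2M)$. Then
$$\ell_k^2K\,|t_k/\hat b_k|\le\tfrac14\qquad\forall k\ge2. \tag{24}$$

The recursion for $a_k$ has convergent coefficients and a convergent forcing term. Its limiting characteristic equation is
$$\zeta^2=\big(1-\alpha\Lambda P(1-\Lambda P)\big)\big((1+\theta)\zeta-\theta\big).$$
The roots are $\zeta_1=1-\frac{\alpha\Lambda P}{1-\theta}+O(r^2)$ and $\zeta_2=\theta+O(r)$. For small $r$ they lie in the open unit disc. Consequently
$$a_k/b_k\to\tau:=\frac\Lambda{1-\Lambda P}.$$
As $r\to0$, $\operatorname{Im}(\tau/P)\to+\infty$. We may thus also require
$$1+\Lambda s-\Lambda K\operatorname{Im}(\tau/P)\le-2. \tag{25}$$

*Step 4: small positive $\varepsilon$.* Put $X_k=(a_k,a_{k-1},b_{k-1})/b_k$. Under (22), the recursion (23) has the form
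$$X_{k+1}=\Phi_{\lambda_k}(X_k)+O(\varepsilon),$$
where $\Phi_\lambda(X)$ is smooth in $(\lambda,X)$ wherever $\hat b_k\ne0$. The orbit of Step 3 has compact closure in this region. It converges to the fixed point $X_*=(\tau,\tau,1)$ of $\Phi_\Lambda$.

The derivative of $\Phi_\Lambda$ at $X_*$ is block triangular with eigenvalues $\zeta_1,\zeta_2,\theta$. In a suitable norm, $\Phi_\Lambda$ is therefore a strict contraction on every sufficiently small ball $U$ about $X_*$. Such a ball is invariant under the perturbed recursion once $\lambda_k$ is close to $\Lambda$ and $\varepsilon$ is small. Condition (22) holds on $U$, because $t=0$ at $(\Lambda,X_*)$.

Choose $k_0$ such that the orbit of Step 3 is in the interior of $U$ at time $k_0$ and $\ell_{k_0}$ is sufficiently close to $\Lambda$. By (24), Step 2 and $\lambda_2\to1$, the finitely many iterations up to $k_0$ converge to those of Step 3 as $\varepsilon\to0$. Hence, for small $\varepsilon$, there is no reset after $k=1$, formula (23) holds for all $k\ge2$, and $X_k\in U$ for all $k\ge k_0$.

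*Step 5: growth.* Let $V_k=b_k+K\varepsilon a_k/P$. The terms containing $t$ in (23) cancel, so
$$V_{k+1}=\hat V_k-\alpha\kappa n .$$
Take $U$ and $\varepsilon$ small and $k_0$ large. Then (21), with $\gamma=K\hat a_k/(P\hat b_k)$, and (25) give $\langle n,\hat V_k\rangle\le-|\hat b_k|^2$ for $k\ge k_0$.

Put $D_k=|V_k|^2-|V_{k-1}|^2$. We have $|\hat V_k|^2\ge|V_k|^2+\theta D_k$, and $\hat b_k/V_k$ is close to $1$. So for some $c'>0$,
$$D_{k+1}\ge\theta D_k+c'\varepsilon^2|V_k|^2\qquad(k\ge k_0). \tag{26}$$
Since $V_{k_0-1}/V_{k_0}$ is close to $1$, we may assume $|D_{k_0}|\le\frac{1-\theta}2|V_{k_0}|^2$. Summing the inequalities $D_k\ge\theta^{k-k_0}D_{k_0}$ gives $|V_k|^2\ge\frac12|V_{k_0}|^2>0$. Now (26) implies $\liminf D_k>0$. Thus $|V_k|\to\infty$ and $\|x^k\|\to\infty$.

If starting points outside $C$ are allowed, omit Step 1. Start from $x^0=0$ and $x^1=(0,1)$ with initial stepsize $1$, and choose $r$ independently of $\mu_1$. □

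Theorems 3.1, 4.2 and 5.1 together give the exact bounds.

**Corollary 5.1** *Assume (3). A tolerance $\mu_0\in(0,1/2)$ is safe for the class (M) if and only if $\mu_0\le\mu_*$. It is safe for the class (V) if and only if $\mu_0\le\alpha/2$.*

**Remark 5.1** The larger bound for (V) is due to the half-space. Suppose that $T_k$ is replaced by $C$ and that arbitrary starting points are allowed. The proof of Theorem 3.1(i) is unchanged. By (19) and (20), the cycle of Theorem 4.2 is generated on the variational inequality with feasible set $D$. So for the method with two projections onto $C$, the exact bound for (V) falls from $\alpha/2$ to $\mu_*$.

## 6 Examples

**Example 6.1** (What the relaxed test gains) Let $C=\mathcal H=\mathbb C$, $Fx=iLx$, $\theta=0$ and $t=\lambda_kL$. Direct computation gives
$$\frac{\lambda_k\eta_k}{\delta_k}=\frac{\alpha t^2}{1+(1-\alpha)^2+\alpha^2t^2},\qquad\frac{|x^{k+1}|^2}{|x^k|^2}=(1-\alpha t^2)^2+\alpha^2t^2 .$$

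The test at $z^k$ reads $t^2\le\mu_0(1+t^2)$. It accepts only $t<1$, and then $|x^{k+1}|\ge(1-\alpha)|x^k|$. The progress per iteration therefore vanishes as $\alpha\to0$.

Algorithms 1.1 and 3.1 accept $t=\sqrt{\mu_0/\alpha}$. The squared contraction factor is then $(1-\mu_0)^2+\alpha\mu_0$, which stays away from $1$ as $\alpha\to0$.

**Example 6.2** (Size of the exact bounds) The following values are computed from (4). All listed pairs satisfy (3).

| $\alpha$ | $\theta$ | bound $\mu_*$ for (M) | bound $\alpha/2$ for (V) |
|---|---|---|---|
| 0.9 | 0 | 0.4393 | 0.45 |
| 0.5 | 0 | 0.2192 | 0.25 |
| 0.5 | 0.3 | 0.2002 | 0.25 |
| 0.1 | 0 | 0.0388 | 0.05 |
| 0.1 | 0.6 | 0.0331 | 0.05 |
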